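# A characterization of weighted-mean regions, with sharp bounds for their orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d\ge2$. Consider a rule that assigns to each distribution on $\mathbb R^d$ with finite first moment a nonempty convex compact set inside the closed convex hull of its support. We show that the rule is subadditive if and only if it is the closed convex hull of a fixed family of weighted-mean regions with uniformly bounded weights. Neither equivariance nor continuity is assumed, and the characterization is stable with the optimal constant. For centered distributions we bound the dilation that separates a weighted-mean ordering from the zonoid order. The bound is exact for closed families of weights and equals $1.9320\ldots$ for the continuous expected convex hull regions. Finally, for $d\ge2$, no affine equivariant regions that increase with the convex order determine that order, even up to a fixed dilation.

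*Keywords:* Central regions, Subadditivity, Zonoid order, Expected convex hull, Convex order

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$. Unless stated otherwise, all random vectors have a finite first moment. By a *region* we mean a map $D$ that assigns to each $X$ a nonempty convex compact set $D(X)\subset\mathbb R^d$ depending only on the distribution of $X$. A *family of central regions* is a nested family of regions that are equivariant under regular affine maps. We call $D$ *internal* if $D(X)$ always lies in the closed convex hull of the support of $X$, and *subadditive* if
$$D(X+Y)\subset D(X)\oplus D(Y)\quad\text{for all } X,Y,$$
where $\oplus$ is Minkowski addition.

Dyckerhoff and Mosler (2012) constructed the weighted-mean (WM) regions of a distribution. These include the zonoid regions (Koshevoy and Mosler, 1997) and the expected convex hull regions (Cascos, 2007). Their main result is that WM regions are central regions which are subadditive, monotone, continuous and equivariant under all affine maps. Molchanov and Turin (2021) extended the construction to law-determined sublinear expectations, which amounts to taking closed convex hulls of WM regions.

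The closest converse known to us is due to Molchanov and Mühlemann (2021). They use duality to identify the minimal constant-preserving sublinear expectations of random sets, assuming homogeneity, translation equivariance and semicontinuity. Related results say that coherent or convex vector-valued risk measures act on each coordinate separately (Cascos and Molchanov, 2007; Ararat and Feinstein, 2024).

Our main result, Theorem 1, turns the properties of WM regions into a characterization. For $d\ge2$, an internal region is a closed convex hull of WM regions as soon as it is subadditive. Thus subadditivity alone forces affine equivariance, monotonicity and continuity. For internal central regions, continuity alone or monotonicity alone has the same effect. If subadditivity holds up to an error $\varepsilon$, so does the conclusion (Theorem 2).

Dyckerhoff and Mosler (2012) also ordered distributions by inclusion of their WM regions. They proved that the zonoid order implies each of these orderings, and showed by an example that the converse can fail. For centered vectors, Theorem 3 gives a converse up to an explicit, possibly infinite, dilation factor. The factor is optimal under a closedness condition on the weights.

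They further noted that for $d\ge2$ the WM orderings are strictly weaker than the convex order, because the zonoid order is (Mosler, 2002; see Pinelis, 2025, and Guéant, 2026, for recent examples). For particular dominating laws, bounds on the projections do yield convex domination after a finite dilation; see Khribch and Chérief-Abdellatif (2026). Theorem 4 shows that for general laws and $d\ge2$ no fixed dilation suffices. This holds simultaneously for all central regions that increase with the convex order.

## 2. Weighted-mean hulls of a probability

Random vectors are defined on an atomless probability space, so that every joint distribution can be realized. We write $B$ for the Euclidean unit ball, $d_H$ for the Hausdorff metric, and $Q_S$ for the quantile function of a real random variable $S$. Given a region $D$, let
$$h_X(p)=\max\{p'x \mid x\in D(X)\}$$
be the support function of $D(X)$. Then $D$ is internal iff $h_X(p)\le\operatorname{ess\,sup}p'X$ for all $X$ and $p$.

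The class $\mathcal F_{wg}$ of *weight-generating functions* consists of the increasing, convex, Lipschitz functions $r$ on $[0,1]$ with $r(0)=0$ and $r(1)=1$. For such $r$ put
$$H_r(S)=\int_0^1Q_S(t)\,dr(t).$$
The WM region $D_r(X)$ has the support function $p\mapsto H_r(p'X)$.

**Definition 1.** *Let $\mathcal R\subset\mathcal F_{wg}$ be a nonempty set of functions with a common Lipschitz constant $M$. The region*
$$D_{\mathcal R}(X)=\overline{\operatorname{conv}}\bigcup_{r\in\mathcal R}D_r(X)$$
*is called a* weighted-mean hull, *in short WM hull.*

Its support function is $\sup_{r\in\mathcal R}H_r(p'X)$. Hence a WM hull is internal and satisfies
$$|h_X(p)-h_Y(p)|\le M\int_0^1|Q_{p'X}(t)-Q_{p'Y}(t)|\,dt. \tag{1}$$

The first proposition is a known form of the representation of Kusuoka (2001). We include the short proof.

**Proposition 1 (Representation).** *Let $T:L^1\to\mathbb R$ be distribution invariant, positive homogeneous and subadditive, with $T(S)\le\operatorname{ess\,sup}S$. Then $T=\sup_{r\in\mathcal R}H_r$ for a set $\mathcal R$ as in Definition 1.*

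Proof: If $S_1\le S_2$, then $T(S_1)\le T(S_2)+T(S_1-S_2)\le T(S_2)$. There is an $M$ with $T(S)\le M\,E[S]$ for all $S\ge0$. Otherwise there would be $S_n\ge0$ with $E[S_n]\le2^{-n}$ and $T(S_n)\ge n$, and $T(\sum_nS_n)$ could not be finite. Thus $T(S)\le M\,E[S_+]$ for all $S$.

By the Hahn–Banach theorem, $T$ is the maximum of the linear functionals below it. By the last bound, each of these has the form $S\mapsto E[SW]$ with $0\le W\le M$. From $T(1)\le1$ and $T(-1)\le-1$ we get $E[W]=1$. So $r_W(t)=\int_0^tQ_W(s)\,ds$ lies in $\mathcal F_{wg}$ and has Lipschitz constant $M$.

Write $W=Q_W(U)$ with $U$ uniform on $(0,1)$, which is possible on an atomless space. The Hardy–Littlewood inequality gives
$$E[SW]\le H_{r_W}(S)=E[Q_S(U)W]\le T(Q_S(U))=T(S).$$
Now take the supremum over $W$. □

The next proposition is the key step. If the extent of a region in each direction depends only on the projection in that direction, then the same functional must be used in all directions.

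**Proposition 2 (Rigidity).** *Let $d\ge2$ and $\varepsilon\ge0$, and let $D$ be an internal region such that*
$$|h_X(p)-h_Y(p)|\le\varepsilon\|p\|\quad\text{whenever } p'X=p'Y \text{ a.s.} \tag{2}$$
*Then there is a WM hull $D_{\mathcal R}$ with $d_H(D(X),D_{\mathcal R}(X))\le\varepsilon$ for all $X$.*

Proof: Let $S\in L^1$ and $v\ne0$. By internality, $D(Sv)$ is a segment on the line $\mathbb Rv$. Put
$$b(S,v)=\max\{c\mid cv\in D(Sv)\}.$$
For every $q$ with $q'v=1$ we have $q'(Sv)=S$ and $h_{Sv}(q)=b(S,v)$.

Let $v,w$ be linearly independent, and let $v^*,w^*$ be the dual basis in their span. For $s,t>0$ the vector $q=v^*/s+w^*/t$ satisfies $q'(sv)=q'(tw)=1$. By (2),
$$|b(S,sv)-b(S,tw)|\le\varepsilon\,\|v^*/s+w^*/t\|. \tag{3}$$
By the Cauchy criterion, $b(S,sv)$ and $b(S,tw)$ converge to a common finite limit as $s,t\to\infty$. Since $d\ge2$, any two nonzero vectors are each linearly independent of a suitable third. So the limit does not depend on $v$, and we call it $T(S)$. Choosing $w\perp v$, $s=1$ and $t\to\infty$ in (3) gives
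$$|b(S,v)-T(S)|\le\varepsilon/\|v\|.$$

Now fix $X$ and $p\neq0$, and put $S=p'X$. If $p'v=1$, then (2) yields $|h_X(p)-b(S,v)|\le\varepsilon\|p\|$. As $d\ge2$, such a $v$ can have arbitrarily large norm. Therefore
$$|h_X(p)-T(p'X)|\le\varepsilon\|p\|. \tag{4}$$

The functional $T$ is distribution invariant and bounded by $\operatorname{ess\,sup}S$, because $b(\cdot,v)$ is. It is positive homogeneous since $b(cS,v)=c\,b(S,cv)$ for $c>0$. For $X=n(S_1e_1+S_2e_2)$, the inequality $h_X(e_1+e_2)\le h_X(e_1)+h_X(e_2)$ and (4) give
$$nT(S_1+S_2)\le nT(S_1)+nT(S_2)+4\varepsilon .$$
Letting $n\to\infty$ shows that $T$ is subadditive. The claim follows from Proposition 1 and (4). □

## 3. Properties that characterize weighted-mean hulls

**Theorem 1 (Characterization).** *Let $d\ge2$. For an internal region $D$ the following are equivalent.*

*(a) $D$ is a WM hull.*

*(b) $D$ is subadditive.*

*(c) $D(\theta X+(1-\theta)Y)\subset\theta D(X)\oplus(1-\theta)D(Y)$ for all $X,Y$ and $0<\theta<1$.*

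*(d) $D(AX)=AD(X)$ for all $A\in\mathbb R^{d\times d}$.*

*(e) $D(AX)=AD(X)$ for regular $A$, and $D(X_n)\to D(X)$ in $d_H$ whenever $(X_n)$ is uniformly integrable and converges in distribution to $X$.*

*(f) $D(AX)=AD(X)$ for orthogonal $A$, and $D(X)\subset D(Y)\oplus\mathbb R^d_-$ whenever $X\le Y$ componentwise a.s.*

That (a) implies the other statements is essentially contained in Dyckerhoff and Mosler (2012) and Molchanov and Turin (2021). The step from (e) to (d) follows an argument that Gardner et al. (2013) use for operations between sets.

Proof: Assume (a). For each $D_r$, statements (d), (b) and (f) hold by Propositions 2, 4 and 5 of Dyckerhoff and Mosler (2012). They are identities or inequalities between support functions, so they persist under the supremum over $r$. Statement (c) follows from (b) and (d). For a sequence as in (e), $Q_{p'X_n}\to Q_{p'X}$ in $L^1(0,1)$. By (1) the support functions converge pointwise, which gives convergence in $d_H$.

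Conversely, we show that each of (b) to (f) implies (2) with $\varepsilon=0$. Proposition 2 then gives (a). Let $p\ne0$ and $p'X=p'Y$ a.s. By symmetry it suffices to prove $h_X(p)\le h_Y(p)$. Internality gives $h_{c(X-Y)}(p)\le0$ for all $c$.

Under (b), $h_X(p)\le h_Y(p)+h_{X-Y}(p)\le h_Y(p)$.

Under (c), the decomposition
$$X=\theta\,\frac Y\theta+(1-\theta)\frac{X-Y}{1-\theta}$$
gives $h_X(p)\le\theta h_{Y/\theta}(p)$. The function $c\mapsto h_{cY}(p)$ is finite and convex on $\mathbb R$, hence continuous. Let $\theta\uparrow1$.

Under (d), take $A=pp'/\|p\|^2$. Then $A'p=p$ and $AX=AY$, so that $h_X(p)=h_{AX}(p)=h_{AY}(p)=h_Y(p)$.

Under (e), let $A$ be any matrix. For small $\eta>0$ the matrix $A+\eta I$ is regular, and $(A+\eta I)X\to AX$ in $L^1$ as $\eta\downarrow0$. Passing to the limit gives (d).

Under (f), we may assume $p=e_1$. Let $Z$ be the componentwise maximum of $X$ and $Y$, and let $J=\operatorname{diag}(1,-1,\dots,-1)$. Then $X\le Z$ and $JZ\le JY$, whence
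$$h_X(e_1)\le h_Z(e_1)=h_{JZ}(e_1)\le h_{JY}(e_1)=h_Y(e_1).$$
□

Neither standing assumption can be dropped. For $d=1$ and $r\ne id$, the region $[E[X],H_r(X)]$ is internal and subadditive, but not equivariant under $x\mapsto-x$. The region $E[X]+B$ is subadditive in every dimension, but it is not a WM hull.

The characterization is stable in the sense of Hyers and Ulam, with a constant that does not depend on $d$.

**Theorem 2 (Stability).** *Let $d\ge2$ and $\varepsilon\ge0$, and let $D$ be an internal region with*
$$D(X+Y)\subset D(X)\oplus D(Y)\oplus\varepsilon B\quad\text{for all }X,Y.$$
*Then there is exactly one WM hull $D^*$ for which $\sup_Xd_H(D(X),D^*(X))$ is finite. This supremum is at most $\varepsilon$, and the bound is attained for some $D$.*

Proof: If $p'X=p'Y$, then
$$h_X(p)\le h_Y(p)+h_{X-Y}(p)+\varepsilon\|p\|\le h_Y(p)+\varepsilon\|p\|.$$
So Proposition 2 applies. Two WM hulls at bounded distance coincide, as one sees by replacing $X$ with $nX$.

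For sharpness, let $D(X)$ be the intersection of $E[X]+\varepsilon B$ with the closed convex hull of the support of $X$. It contains $E[X]$, so the hypothesis holds. Here $D^*(X)=\{E[X]\}$, and the distance equals $\varepsilon$ for a standard Gaussian $X$. □

Our proofs used distributions concentrated on a line. The characterization by subadditivity remains true without them.

**Corollary 1 (Distributions with a density).** *Let $d\ge2$. Suppose that an internal region $D$ is defined only for absolutely continuous distributions with finite first moment, and is subadditive whenever $X$, $Y$ and $X+Y$ are of this kind. Then $D$ is the restriction of a WM hull.*

Proof: Let $V,\tilde V$ be uniform on $B$, independent of each other and of all other vectors. Suppose that $X,Y$ have densities and $\|X-Y\|\le\eta$ a.s., where $\eta>0$. In the decompositions
$$X=(X+\eta V)+(-\eta V),\qquad X+\eta V=Y+(X-Y+\eta V)$$
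all terms have densities. Subadditivity and internality give $D(X)\subset D(Y)\oplus3\eta B$. By symmetry, $d_H(D(X),D(Y))\le3\eta$.

Hence $\bar D(X)=\lim_{\eta\downarrow0}D(X+\eta V)$ exists for every $X$ and defines an internal region that extends $D$. Moreover,
$$D(X+Y+\eta V+\eta\tilde V)\subset D(X+\eta V)\oplus D(Y+\eta\tilde V),$$
and the left side is within $3\eta$ of $D(X+Y+\eta V)$. So $\bar D$ is subadditive, and Theorem 1 applies. □

Single WM regions are distinguished by comonotone additivity, as in the univariate theory of Schmeidler (1986) and Kusuoka (2001). Two random variables are *comonotone* if they are increasing functions of a common one.

**Corollary 2 (Single WM regions).** *Let $d\ge2$. An internal region $D$ equals $D_r$ for some $r\in\mathcal F_{wg}$ iff it is subadditive and*
$$D((S_1+S_2)e_1)=D(S_1e_1)\oplus D(S_2e_1)\quad\text{for all comonotone }S_1,S_2.$$

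Proof: Quantile functions of comonotone variables add, which gives necessity.

For sufficiency, $D=D_{\mathcal R}$ by Theorem 1, and $T=\sup_{r\in\mathcal R}H_r$ is comonotone additive. Put $r_0=\inf_{r\in\mathcal R}r$. This function is increasing and Lipschitz, with $r_0(0)=0$ and $r_0(1)=1$. For $U$ uniform on $(0,1)$ we have $T(1_{\{U>t\}})=1-r_0(t)$.

Let $s<t$ and $u=(s+t)/2$. Then $1_{\{U>s\}}+1_{\{U>t\}}$ is also the sum of the indicators of $\{U>u\}$ and $\{s<U\le u\}\cup\{U>t\}$. Both events have probability $1-u$. Comonotone additivity and subadditivity give $2r_0(u)\le r_0(s)+r_0(t)$, so $r_0\in\mathcal F_{wg}$.

The functionals $T$ and $H_{r_0}$ agree on increasing step functions of $U$. By distribution invariance and $L^1$-continuity they agree everywhere. □

## 4. Weighted-mean orderings

Let $r=\{r_\alpha\}_{\alpha\in I}$ be a family in $\mathcal F_{wg}$ that contains a function other than $id$. Following Dyckerhoff and Mosler (2012), write $X\preceq_rY$ if $D_{r_\alpha}(X)\subset D_{r_\alpha}(Y)$ for all $\alpha$. The zonoid order $\preceq_Z$ belongs to $r_\alpha(t)=(t-1+\alpha)_+/\alpha$, $0<\alpha\le1$. The convex order $X\le_{cx}Y$ means that $E[\psi(X)]\le E[\psi(Y)]$ for all convex $\psi:\mathbb R^d\to\mathbb R$. Their Propositions 11 and 12 give
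$$X\le_{cx}Y\ \Longrightarrow\ X\preceq_ZY\ \Longrightarrow\ X\preceq_rY .$$
We study how far these implications can be reversed, starting with the second.

Let $\mathcal G$ be the set of positive multiples of the nonzero functions $g(t)=t-r_\alpha(t)$ and of their reflections $g(1-t)$. Its members are concave, Lipschitz, positive on $(0,1)$ and zero at $0$ and $1$. Define
$$\rho_g(t,\theta)=\frac{\theta\,t\,g'(0)+(1-\theta)(1-t)\,|g'(1)|}{g(t)},\qquad
\lambda(r)=\sup_{0<t,\theta<1}\ \inf_{g\in\mathcal G}\rho_g(t,\theta).$$
By concavity, $g(t)\le tg'(0)$ and $g(t)\le(1-t)|g'(1)|$. Thus $1\le\lambda(r)\le\infty$.

**Definition 2.** *The family $r$ is* closed *if $\mathcal G$ contains every nonzero Lipschitz function that is the pointwise limit on $[0,1]$ of a sequence in $\mathcal G$.*

**Theorem 3 (Optimal dilation).** *Let $d\ge1$. If $\lambda(r)<\infty$, then for all centered $X,Y$,*
$$X\preceq_rY\quad\Longrightarrow\quad X\preceq_Z\lambda(r)\,Y .$$
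*If $r$ is closed and $0<\kappa<\lambda(r)\le\infty$, there are centered $X,Y$, taking two and three values respectively, such that $X\preceq_rY$ holds and $X\preceq_Z\kappa Y$ fails.*

Proof: For centered $S$ put $\ell_S(t)=\int_t^1Q_S(u)\,du$. This function is concave and vanishes at $0$ and $1$. For centered vectors, $X\preceq_ZY$ means $\ell_{p'X}\le\ell_{p'Y}$ for all $p$.

For $g\in\mathcal G$ let $\nu_g$ be the finite measure $-dg'$ on $(0,1)$. If $g=id-r_\alpha$, integration by parts gives
$$H_{r_\alpha}(S)=-\int_0^1 Q_S\,g'\,dt=\int\ell_S\,d\nu_g .$$
Since $\ell_{-S}(t)=\ell_S(1-t)$, changing the sign of $S$ amounts to reflecting $g$. So for centered vectors,
$$X\preceq_rY\iff\int\ell_{p'X}\,d\nu_g\le\int\ell_{p'Y}\,d\nu_g\quad\text{for all }p\text{ and all }g\in\mathcal G. \tag{5}$$
With $k_t(u)=\min\{t,u\}-tu$, integration by parts also gives
$$\int k_t\,d\nu_g=g(t),\qquad\int(1-u)\,d\nu_g(u)=g'(0),\qquad\int u\,d\nu_g(u)=|g'(1)|. \tag{6}$$

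Assume $X\preceq_rY$, and fix $p$, $t\in(0,1)$ and $c>\ell_{p'Y}(t)$. Raise a supporting line of $\ell_{p'Y}$ at $t$ until it takes the value $c$ there. The raised line is positive at $0$ and $1$. Hence, for some $\theta\in(0,1)$,
$$\ell_{p'Y}(u)\le c\left(\theta\,\frac{1-u}{1-t}+(1-\theta)\frac ut\right),\qquad 0\le u\le1.$$
Concavity also gives $\ell_{p'X}\ge\ell_{p'X}(t)\,k_t/(t(1-t))$. Inserting both bounds in (5) and using (6), we get $\ell_{p'X}(t)\le c\,\rho_g(t,\theta)$ for all $g\in\mathcal G$. So $\ell_{p'X}(t)\le c\,\lambda(r)$, and letting $c\downarrow\ell_{p'Y}(t)$ proves the first claim.

For the second claim choose $t,\theta\in(0,1)$ and $c$ with $\kappa<c<\inf_g\rho_g(t,\theta)$. For $0<\eta<\min\{t,1-t\}$ put
$$\rho_g^\eta=\frac{\theta\,t\,g(\eta)+(1-\theta)(1-t)\,g(1-\eta)}{\eta\,g(t)} .$$
By concavity, $\rho^\eta_g$ increases to $\rho_g(t,\theta)$ as $\eta\downarrow0$.

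There is an $\eta$ with $\rho_g^\eta\ge c$ for all $g\in\mathcal G$. If not, take $\eta_n\downarrow0$ and $g_n\in\mathcal G$ with $g_n(t)=1$ and $\rho^{\eta_n}_{g_n}<c$. The $g_n$ are concave and lie between $0$ and $\max\{1/t,1/(1-t)\}$. So a subsequence converges pointwise to a concave $g$ with $g(t)=1$ and $\rho_g^\eta\le c$ for all $\eta$. Then $g(\eta)$ and $g(1-\eta)$ are $O(\eta)$, so $g$ is Lipschitz. By closedness $g\in\mathcal G$. But $\rho_g(t,\theta)\le c$, a contradiction.

Fix such an $\eta$. For $U$ uniform on $(0,1)$ let $\xi_s=1_{\{U>s\}}-(1-s)$, so that $\ell_{\xi_s}=k_s$. Put
$$S_1=c\,\xi_t,\qquad S_2=\frac{\theta t\,\xi_\eta+(1-\theta)(1-t)\,\xi_{1-\eta}}{\eta}.$$
The $\xi_s$ are comonotone, so (6) gives
$$\int\ell_{S_1}\,d\nu_g=c\,g(t)\le\rho_g^\eta\,g(t)=\int\ell_{S_2}\,d\nu_g\quad\text{for all }g\in\mathcal G.$$
Thus $S_1e_1\preceq_rS_2e_1$. On the other hand, $\ell_{S_2}(t)=t(1-t)$ and $\ell_{S_1}(t)=c\,t(1-t)>\kappa\,\ell_{S_2}(t)$. □

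For the zonoid weight with $\alpha=1-t$, the function $id-r_\alpha$ is a multiple of $k_t$. The next result therefore says that a closed family yields the zonoid order only if it essentially contains all zonoid weights.

**Corollary 3.** *For a closed family $r$, the orderings $\preceq_r$ and $\preceq_Z$ agree on centered vectors iff $k_t\in\mathcal G$ for all $t\in(0,1)$. In particular, they differ for every closed family of differentiable functions.*

Proof: By Theorem 3 the orderings agree iff $\lambda(r)=1$. Since $\rho_{k_t}(t,\theta)=1$, the condition is sufficient.

Conversely, let $\lambda(r)=1$ and fix $t$. Take $g_n\in\mathcal G$ with $g_n(t)=1$ and $\rho_{g_n}(t,1/2)\to1$. As in the preceding proof, a subsequence converges to some $g\in\mathcal G$ with $\rho_g(t,1/2)\le1$. This forces $g(t)=tg'(0)=(1-t)|g'(1)|$. So $g$ is affine on $[0,t]$ and on $[t,1]$, and hence a multiple of $k_t$. □

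The expected convex hull (ECH) regions have the weights $t^n$, $n\in\mathbb N$. Their continuous version CECH* has the weights $t^\beta$, $\beta=1/\alpha\ge1$. Both families contain $id$, so both orderings force equal means, and centering is no restriction. Example 1 of Dyckerhoff and Mosler (2012) shows that the CECH* ordering differs from the zonoid order. We can now give the exact size of the difference.

**Corollary 4 (Expected convex hulls).** *The families ECH and CECH\* are closed, and their optimal dilation factors are*
$$\lambda(\mathrm{ECH})=2,\qquad\lambda(\mathrm{CECH}^*)=\min_{\beta>1}\frac{\beta}{2-2^{2-\beta}}=1.9320\ldots$$

Proof: Let $g_\beta(u)=u-u^\beta$, so that $g_\beta'(0)=1$ and $|g_\beta'(1)|=\beta-1$. On $(0,1)$, the function $g_\beta/g_\beta(1/2)$ tends to a multiple of $-u\ln u$ as $\beta\downarrow1$, and to $2u$ as $\beta\to\infty$. Neither limit extends to a Lipschitz function vanishing at $0$ and $1$. Hence both families are closed.

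For $g_\beta$ and its reflection, $\rho(1/2,1/2)$ equals $f(\beta)=\beta/(2-2^{2-\beta})$. The derivative of $f$ has the sign of $2^{\beta-1}-1-\beta\ln2$. This expression increases on $(1,\infty)$ and vanishes at $\beta_*=2.4213\ldots\in(2,3)$. So $f$ is minimal at $\beta_*$. Since $f(2)=f(3)=2$, both lower bounds follow.

For the upper bounds we may assume $t\ge1/2$, by reflection. The numerator and the denominator of $\rho_g$ are linear in $g$. Hence, if $\bar g$ is a convex combination of members of $\mathcal G$ with $t\bar g'(0)=(1-t)|\bar g'(1)|$, then
$$\inf_{g\in\mathcal G}\rho_g(t,\theta)\le\frac{t\,\bar g'(0)}{\bar g(t)}\quad\text{for all }\theta. \tag{7}$$

For ECH write $t/(1-t)=n-1+q$ with an integer $n\ge2$ and $q\in[0,1)$. Take $\bar g=(1-q)g_n+qg_{n+1}$. Then $\bar g'(0)=1$, $|\bar g'(1)|=t/(1-t)$ and
$$\bar g(t)/t=1-nt^{n-1}(1-t)\ge1-(1-1/n)^{n-1}\ge1/2 .$$
So the bound (7) is at most $2$.

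For CECH* let $\beta=\beta_*$ and $t_*=1-1/\beta$. First let $1/2\le t\le t_*$. Then $q=(\beta t-1)/(\beta-2)$ lies in $[t,1]$. The function $\bar g(u)=qg_\beta(u)+(1-q)g_\beta(1-u)$ has $\bar g'(0)=\beta(1-t)$ and $|\bar g'(1)|=\beta t$. The bound (7) becomes $\beta/\big(q\gamma(t)+(1-q)\gamma(1-t)\big)$, where
$$\gamma(u)=\frac{1-u^{\beta-1}}{1-u}=(\beta-1)\int_0^1\big(s+(1-s)u\big)^{\beta-2}ds .$$
As $2<\beta<3$, both $\gamma(u)$ and
$$u\gamma'(u)=(\beta-1)(\beta-2)\,u^{\beta-2}\int_0^1(1-s)\big(s/u+1-s\big)^{\beta-3}ds$$
are increasing. So $u\gamma(u)$ is convex, and
$$q\gamma(t)+(1-q)\gamma(1-t)\ge t\gamma(t)+(1-t)\gamma(1-t)\ge\gamma(1/2).$$
Thus the bound is at most $\beta/\gamma(1/2)=f(\beta_*)$.

For $t\ge t_*$ take $\bar g=g_{1/(1-t)}$. Then (7) gives the bound $1/(1-t^{t/(1-t)})$, which agrees with the previous one at $t=t_*$. It decreases in $t$, because $t\ln t/(1-t)$ has the derivative $(1-t+\ln t)/(1-t)^2\le0$. □

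We turn to the convex order. Here no fixed dilation is enough, and no other choice of central regions helps.

**Theorem 4 (Central regions do not determine the convex order).** *Let $d\ge2$ and $\lambda\ge1$. There are centered random vectors $X,Y$ in $\mathbb R^d$ such that $X\le_{cx}\lambda Y$ fails, while*
$$R(X)\subset R(Y)$$
*for every map $R$ from distributions to subsets of $\mathbb R^d$ that is equivariant under regular linear maps and increasing with respect to $\le_{cx}$. The vectors can be chosen with finite supports not contained in a hyperplane, or with smooth positive densities.*

The sets $R(X)$ need not be convex, compact or internal, and no continuity is required.

Proof: We construct $X$ and $Y$ such that $X\le_{cx}\lambda Y$ fails and
$$\text{for every }v\in\mathbb R^d\text{ there is a regular }A\text{ with }Av=v\text{ and }AX\le_{cx}Y. \tag{8}$$
This suffices, since $v\in R(X)$ then implies $v=Av\in R(AX)\subset R(Y)$.

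Let first $d=2$. Fix $m=\sqrt{8\lambda}$ and an integer $N>4\lambda$. For $k=1,\dots,N$ put $\sigma_k=(8m^2)^k$ and $z_k=(\sigma_k,\sigma_k^2)$. Let
$$\Gamma=\{(x,y)\mid y\ge0,\ mx\le\sqrt y\,\}.$$

*Step 1: The matrices.* Every line through the origin is spanned by one of the vectors $v$ below. To each we attach a regular $A$ with $Av=v$.

1. For $v=(1,s)$ with $|s|\le1$, let $A(x,y)=\big(x,\ sx+2m^2(y-sx)\big)$. The second coordinate of $Az_k$ is at least $2m^2(\sigma_k^2-\sigma_k)\ge m^2\sigma_k^2$. So $Az_k\in\Gamma$ for all $k$.

2. For $v=(u,1)$ with $-1\le u\le1/(2m\sigma_N)$, let $A(x,y)=\big(\tfrac{x}{2m}+(1-\tfrac1{2m})uy,\ y\big)$. The first coordinate of $Az_k$ is at most $\sigma_k/m$. Again $Az_k\in\Gamma$ for all $k$.

3. For $v=(1,s)$ with $1\le s\le2m\sigma_N$, let $A(x,y)=(2x-y/s,\ sx)$. Then $Az_k=(2\sigma_k-\sigma_k^2/s,\ s\sigma_k)$ lies in $\Gamma$ if $\sigma_k\ge2s$ or $\sigma_k\le s/(4m^2)$. At most one $\sigma_k$ lies strictly between these bounds. For that $k$, the point $Az_k$ is the sum of $(0,s\sigma_k)\in\Gamma$ and $c\,e_1$ for some $c\in(0,2\sigma_k)$.

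These matrices form a bounded set $\mathcal A$. For each $A\in\mathcal A$ we have shown that
$$Az_k=w_k+c_ke_1,\qquad w_k\in\Gamma,\quad0\le c_k\le2\sigma_k, \tag{9}$$
with $c_k\ne0$ for at most one $k$.

*Step 2: Two finite measures.* Define
$$\varphi(x,y)=\max\Big\{0,\ \max_{1\le k\le N}\Big(x-\frac{y}{4\sigma_k}-\frac{\sigma_k}4\Big)\Big\}.$$
This function is convex and Lipschitz, and it vanishes near the origin. It satisfies $\varphi(z_k)\ge\sigma_k/2$, and $\varphi(x,0)\le x$ for $x\ge0$. By the inequality of arithmetic and geometric means, $\varphi(x,y)=0$ if $y\ge0$ and $x\le\sqrt y/2$. Hence $\varphi(2\lambda w)=0$ for $w\in\Gamma$.

The points $2w_k$ from (9), with $A$ ranging over $\mathcal A$, thus form a bounded subset of the polyhedron $\{z\mid\varphi(\lambda z)=0\}$. Intersecting this polyhedron with a large square gives a polygon that contains them all. Let $y_1,\dots,y_n$ be its vertices, and put
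$$\mu=\sum_{k=1}^N\frac1{\sigma_k}\,\delta_{z_k},\qquad\nu=\sum_{j=1}^n\delta_{y_j}+\frac1{2\sigma_N}\,\delta_{4\sigma_Ne_1}.$$
Then
$$\int\varphi(\lambda z)\,d\nu(z)\le2\lambda<\frac N2\le\int\varphi\,d\mu. \tag{10}$$

Let $\Psi$ be the class of convex functions $\psi\ge0$ on $\mathbb R^2$ with $\psi(0)=0$. They satisfy $\psi(cz)\le c\,\psi(z)$ for $0\le c\le1$. By (9),
$$\psi(Az_k)\le\tfrac12\psi(2w_k)+\tfrac12\psi(2c_ke_1)\le\sum_j\psi(y_j)+\frac{c_k}{4\sigma_N}\,\psi(4\sigma_Ne_1).$$
Since $\sum_k1/\sigma_k\le1$ and $\sum_kc_k/\sigma_k\le2$, it follows that
$$\int\psi(Az)\,d\mu(z)\le\int\psi\,d\nu\quad\text{for all }\psi\in\Psi,\ A\in\mathcal A. \tag{11}$$

*Step 3: Centered distributions.* Let $|\mu|,|\nu|$ be the total masses, and let $\tau>0$ satisfy $\tau|\mu|\le1/2$ and $\tau|\nu|\le1/2$. The points
$$a=-\frac{\int z\,d\mu}{1-\tau|\mu|},\qquad b=-\frac{\int z\,d\nu}{1-\tau|\nu|}$$
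are bounded uniformly in $\tau$. Choose $C>0$, independent of $\tau$, such that the square $b+[-C,C]^2$ contains $8Aa$ for all $A\in\mathcal A$. Call its corners $b_1,\dots,b_4$.

Let $X$ have mass $\tau\mu(\{z\})$ at $z/\tau$ for each atom $z$ of $\mu$, and its remaining mass at $a$. Let $Y$ have mass $\tau\nu(\{z\})$ at $z/\tau$ for each atom $z$ of $\nu$, and its remaining mass split equally among the four corners. Both vectors are centered, and neither is concentrated on a line.

Let $\psi\in\Psi$ and $A\in\mathcal A$. Then $\psi(Aa)\le\frac18\psi(8Aa)\le\frac18\sum_i\psi(b_i)$, and each corner receives mass at least $1/8$. Applying (11) to the function $z\mapsto\tau\psi(z/\tau)$ gives
$$E[\psi(AX)]\le\int\tau\psi(z/\tau)\,d\nu(z)+\frac18\sum_{i=1}^4\psi(b_i)\le E[\psi(Y)].$$
Every convex function is the sum of an affine function and a member of $\Psi$. As both vectors are centered, $AX\le_{cx}Y$. This proves (8).

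Now take the convex function $\varphi_\tau(z)=\varphi(\tau z)/\tau$. For small $\tau$ it vanishes at the points $\lambda b_i$, since these stay bounded. By (10),
$$E[\varphi_\tau(\lambda Y)]=\int\varphi(\lambda z)\,d\nu(z)<\int\varphi\,d\mu\le E[\varphi_\tau(X)]. \tag{12}$$
So $X\le_{cx}\lambda Y$ fails.

*Step 4: Higher dimensions and densities.* For $d>2$, append to $X$ and to $Y$ an independent vector uniform on $\{-1,1\}^{d-2}$, and extend each $A$ by the identity. Both (8) and (12) persist.

To obtain densities, let $K$ bound the operator norms of these matrices, and let $G$ be an independent standard Gaussian vector. The vector $KG$ is distributed as $AG$ plus an independent centered Gaussian vector, so $AG\le_{cx}KG$. Therefore $A(X+\eta G)\le_{cx}Y+\eta KG$ for all $\eta>0$. Since $\varphi_\tau$ is Lipschitz, the strict inequality in (12) persists for $X+\eta G$ and $Y+\eta KG$ when $\eta$ is small. □

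Taking for $R$ the zonoid regions shows that, already in the plane, $X\preceq_ZY$ does not imply $X\le_{cx}\lambda Y$ for any fixed $\lambda$. Theorem 4 says more than this, because some central regions increase with the convex order and detect differences that the zonoid order misses.

**Example 1.** For $0<\alpha\le1$ let $S_\alpha$ take the values $\pm1$ with probability $\alpha/2$ each, and the value $0$ otherwise. Put
$$R_\alpha(X)=E[X]+\{v\mid S_\alpha v\le_{cx}X-E[X]\}.$$
The set in braces contains $0$, is closed and convex, and is bounded because $\alpha\|v\|\le E\|X-E[X]\|$. The $R_\alpha$ are affine equivariant and decrease with $\alpha$. So they form a family of central regions, and they increase with the convex order.

Let $Y$ take the values $(1,-1)$, $(-1,-1)$, $(0,1)$ and $(0,2)$ with probabilities $2/7$, $2/7$, $2/7$ and $1/7$. Let $v=(2/3,0)$ and $X=S_{6/7}\,v$. Both vectors are centered. The two events $Y\in\{(\pm1,-1),(0,2)\}$, one for each sign, have probability $3/7$, and the conditional mean of $Y$ on them is $\pm v$. By Jensen's inequality, for all $p$ and $t\ge0$,
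$$E[(p'X-t)_+]=\tfrac37\,(|p'v|-t)_+\le E[(p'Y-t)_+].$$
Since the means are zero, replacing $p$ by $-p$ gives the inequality between the expectations for $t<0$ as well. Thus $p'X\le_{cx}p'Y$ for all $p$, which is equivalent to $X\preceq_ZY$ (Mosler, 2002).

However, the convex function $\psi(x,y)=(3|x|+y-1)_+$ has $E[\psi(X)]=6/7$ and $E[\psi(Y)]=5/7$. Hence $v$ belongs to $R_{6/7}(X)$ but not to $R_{6/7}(Y)$.

## References

Ararat, Ç., Feinstein, Z., 2024. On the separability of vector-valued risk measures. ArXiv:2407.16878.

Cascos, I., 2007. The expected convex hull trimmed regions of a sample. Computational Statistics 22, 557–569.

Cascos, I., Molchanov, I., 2007. Multivariate risks and depth-trimmed regions. Finance and Stochastics 11, 373–397.

Dyckerhoff, R., Mosler, K., 2012. Weighted-mean regions of a probability distribution. Statistics and Probability Letters 82, 318–325.

Gardner, R.J., Hug, D., Weil, W., 2013. Operations between sets in geometry. Journal of the European Mathematical Society 15, 2297–2352.

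Guéant, O., 2026. Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. ArXiv:2610.07404.

Khribch, E.M., Chérief-Abdellatif, B.-E., 2026. Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions. ArXiv:2609.02398.

Koshevoy, G., Mosler, K., 1997. Zonoid trimming for multivariate distributions. Annals of Statistics 25, 1998–2017.

Kusuoka, S., 2001. On law invariant coherent risk measures. Advances in Mathematical Economics 3, 83–95.

Molchanov, I., Mühlemann, A., 2021. Nonlinear expectations of random sets. Finance and Stochastics 25, 5–41.

Molchanov, I., Turin, R., 2021. Convex bodies generated by sublinear expectations of random vectors. Advances in Applied Mathematics 131, 102251.

Mosler, K., 2002. Multivariate Dispersion, Central Regions and Depth: The Lift Zonoid Approach. Springer, New York.

Pinelis, I., 2025. Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\mathbb R^d$? ArXiv:2510.04269.

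Schmeidler, D., 1986. Integral representation without additivity. Proceedings of the American Mathematical Society 97, 255–261.
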